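\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,enumerate}
\spnewtheorem{thm}{Theorem}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{defn}[thm]{Definition}{\bfseries}{\rmfamily}
\spnewtheorem{rem}[thm]{Remark}{\bfseries}{\rmfamily}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\TD}{\mathrm{TD}}
\newcommand{\RTD}{\mathrm{RTD}}
\newcommand{\COF}{\mathrm{COF}}
\newcommand{\spn}[1]{\langle #1\rangle}

\begin{document}

\title{A Single Reduction for the Arithmetical Complexity of Teaching Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Single Reduction for Teaching Models}
\institute{}
\maketitle

\begin{abstract}
Beros, Gao and Zilles showed that two properties of uniformly r.e.\ families have $\Sigma^0_5$-complete index sets: (1) having finite teaching dimension, and (2) having a uniformly r.e.\ positive teaching sequence of finite order. We obtain both results, and the analogous one for the positive teaching dimension, from one short reduction. It turns a covering problem into a family in which the teaching dimension of every member equals the size of a smallest cover. The only completeness result used is the classical one for cofinite r.e.\ sets.
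\end{abstract}

\section{Introduction}

How difficult is it to tell, from a program enumerating a family of sets, whether a bounded number of examples suffices to teach each member? The question can be posed for the \emph{teaching dimension} \cite{GK,SM}, where the examples must exclude all other members, and for the \emph{recursive teaching dimension} \cite{ZLHZ}, where the family is taught in layers and earlier layers need not be excluded. An answer consists in locating the corresponding index set in the arithmetical hierarchy, as Beros \cite{Beros} did for several criteria of learning from positive data.

Beros, Gao and Zilles \cite{BGZ} found that finiteness is $\Sigma^0_5$-complete for the teaching dimension, for the positive teaching dimension, and for the positive recursive teaching dimension with uniformly r.e.\ teaching sequences (their Theorems 15, 18 and 29). Each result has its own hardness construction. The first uses movable markers and infinite joins of cofinite sets, and the second uses sets indexed by finite sequences of triples; both are given as sketches. The third combines a layered family indexed by strings, an induction along teaching sequences, and a normal form with unique witnesses from \cite{Beros}. We know of no other proofs.

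The present paper proves all three theorems with one construction, which needs none of these devices. A concept is described by a finite set $F$, and a positive example reveals the part of $F$ that lies in one of a given list of sets $C_0,C_1,\ldots$. Teaching the concept then amounts to covering $\bigcup_k C_k$. Negative examples do not help, and all concepts are equally hard, so teaching in layers does not help either. The three models can therefore be handled together. As a by-product, finiteness of the parameter defined by positive teaching \emph{plans} is also $\Sigma^0_5$-complete. This corrects the level $\Sigma^0_4$ stated in \cite[Theorem 24]{BGZ}.

Several ingredients come from earlier work. We keep the outer plan of \cite[Theorem 27]{BGZ}: form a disjoint union of families, each of which is easy to teach when a certain r.e.\ set is cofinite. Finite sets taken modulo an r.e.\ set occur in \cite[Theorem 16]{BGZ}. The link between covering and teaching one designated concept goes back to \cite{GK,SM}, and Manurangsi \cite{Man} extended it to recursive teaching of finite classes by a different construction. The closest relative of our families that we know is an example of Gao, Ries, Simon and Zilles \cite[Section 3]{GRSZ}, in which each of $k$ positive examples reveals one of $k$ subsequences of a binary expansion. Finally, bounding the recursive teaching dimension from below by the easiest member of a subfamily is a standard argument \cite{DFSZ,GRSZ}. No result of these papers is assumed below.

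\section{Preliminaries}

We use the notation of \cite{BGZ}. Fix a recursive pairing bijection $\spn{\cdot,\cdot}$. For $A,B\subseteq\N$, write $\overline A$ for the complement, $A\triangle B$ for the symmetric difference, $A\times B$ for $\{\spn{x,y}:x\in A,\ y\in B\}$, and $A\oplus B$ for $\{2x:x\in A\}\cup\{2y+1:y\in B\}$. The $e$th r.e.\ set is $W_e$, and the finite set with canonical index $u$ is $D_u$. The uniformly r.e.\ (u.r.e.) family with code $e$ is
\[
\cL_e=\{L^e_j:j\in\N\},\qquad\text{where } L^e_j=\{x:\spn{j,x}\in W_e\}.
\]
Different indices $j$ may name the same member of $\cL_e$.

Besides the $s$-$m$-$n$ theorem, we need three textbook facts \cite[Chapter 14]{Rog}.
\begin{enumerate}[(i)]
\item Each class $\Sigma^0_n$ and $\Pi^0_n$ is closed under conjunction, disjunction and bounded quantification.
\item Equality of r.e.\ sets is a $\Pi^0_2$ relation of their indices.
\item $\COF=\{e:W_e\text{ is cofinite}\}$ is $\Sigma^0_3$-complete. Hence every $\Pi^0_4$ predicate of $x$ has the form $(\forall b)[g(x,b)\in\COF]$ with $g$ recursive.
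\end{enumerate}
Hardness and completeness always refer to many-one reductions.

\section{Teaching}

A \emph{labelled example} is a pair $(x,+)$ or $(x,-)$ with $x\in\N$. A set $L$ is \emph{consistent} with a set $T$ of labelled examples if $x\in L$ whenever $(x,+)\in T$, and $x\notin L$ whenever $(x,-)\in T$.

\begin{defn}\cite{GK,SM}
A \emph{teaching set} for $L$ with respect to a family $\cL\ni L$ is a set of labelled examples with which $L$, and no other member of $\cL$, is consistent. It is \emph{positive} if all its labels are $+$, and we then identify it with a subset of $L$. The least size of a teaching set is $\TD(L,\cL)$, and that of a positive one is $\TD^+(L,\cL)$; the value is $\infty$ if no finite such set exists. Put $\TD(\cL)=\sup_{L\in\cL}\TD(L,\cL)$ and $\TD^+(\cL)=\sup_{L\in\cL}\TD^+(L,\cL)$.
\end{defn}

\noindent Note that $\TD(L,\cB)\le\TD(L,\cL)\le\TD^+(L,\cL)$ whenever $L\in\cB\subseteq\cL$.

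\begin{defn}(Following \cite{BGZ,ZLHZ}.)
Consider a sequence $((\cF_i,d_i))_{i<\ell}$, where $1\le\ell\le\infty$ and the $\cF_i$ are nonempty and partition $\cL$. Its \emph{order} is $\sup_i d_i$. Write $\cF_{\ge i}=\bigcup_{i\le j<\ell}\cF_j$. The sequence is
\begin{enumerate}[(i)]
\item a \emph{teaching sequence} if $d_i=\sup_{L\in\cF_i}\TD(L,\cF_{\ge i})$ for each $i$;
\item a \emph{positive teaching sequence} if each $d_i$ is finite and each $L\in\cF_i$ has a positive teaching set of size $d_i$ with respect to $\cF_{\ge i}$;
\item a \emph{positive teaching plan} if each $\cF_i$ has a single member $L$, and $d_i=\TD^+(L,\cF_{\ge i})$.
\end{enumerate}
The infimum of the orders of such sequences is $\RTD(\cL)$, $\RTD^+(\cL)$ and $\RTD^+_1(\cL)$, respectively. A sequence is \emph{u.r.e.}\ if there is an $a$ such that $\cF_i=\{L^a_{\spn{i,j}}:j\in\N\}$ for all $i<\ell$.
\end{defn}

\noindent The index sets to be classified are
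\begin{align*}
I_{TD}&=\{e:\TD(\cL_e)<\infty\},\\
I_{TD^+}&=\{e:\TD^+(\cL_e)<\infty\},\\
R^+_{ure}&=\{e:\cL_e\text{ has a u.r.e.\ positive teaching sequence of finite order}\},\\
R^+_1&=\{e:\RTD^+_1(\cL_e)<\infty\}.
\end{align*}

\section{Teaching Dimension}

We start with the combinatorial lemma on which all the hardness proofs rest. The \emph{covering number} of a sequence $C_0,C_1,\ldots\subseteq\N$ is the least size, possibly $\infty$, of a set $K\subseteq\N$ with $\bigcup_{k\in K}C_k=\bigcup_{k\in\N}C_k$.

\begin{lem}\label{lem:cover}
Let $C_0,C_1,\ldots$ have covering number $c$. Let $\cG$ be the family of the sets
\[
L_F=\{\spn{k,u}:D_u\cap C_k=F\cap C_k\},\qquad F\subseteq\N\text{ finite}.
\]
Then $\TD(L,\cG)=\TD^+(L,\cG)=c$ for every $L\in\cG$.
\end{lem}

\begin{proof}
Put $C=\bigcup_kC_k$ and fix $F=D_u$. Choose $K$ of size $c$ with $\bigcup_{k\in K}C_k=C$. The set $\{\spn{k,u}:k\in K\}$ is contained in $L_F$. If it is contained in $L_G$, then $G$ agrees with $F$ on each $C_k$ with $k\in K$, hence on $C$, and so $L_G=L_F$. Thus $\TD^+(L_F,\cG)\le c$.

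Conversely, let $T$ be a set of fewer than $c$ labelled examples with which $L_F$ is consistent. Let $K$ be the set of first coordinates of the numbers labelled in $T$. Since $|K|<c$, there are $m$ and $x\in C_m$ with $x\notin\bigcup_{k\in K}C_k$. Put $G=F\triangle\{x\}$. Then $G\cap C_k=F\cap C_k$ for all $k\in K$, so $L_G$ is consistent with $T$. But $\spn{m,u}\in L_F\setminus L_G$, so $T$ is not a teaching set for $L_F$. Thus $\TD(L_F,\cG)\ge c$.\qed
\end{proof}

\noindent We apply the lemma to $n$ copies of $\overline W$, which may be covered by whole copies or by finite pieces.

\begin{lem}\label{lem:block}
From $n$ and an index of an r.e.\ set $W$, one can compute a code for a u.r.e.\ family $\cG=\cG(n,W)$ of infinite sets such that every $L\in\cG$ satisfies:
\begin{enumerate}[(i)]
\item $\TD^+(L,\cG)\le n$;
\item $\TD^+(L,\cG)\le 1$ if $W$ is cofinite;
\item $\TD(L,\cG)=n$ if $W$ is coinfinite.
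\end{enumerate}
\end{lem}

\begin{proof}
Let $\cG$ be the family of Lemma \ref{lem:cover} for
\[
C_k=\begin{cases}
\{k\}\times\overline W&\text{if }k<n,\\
[0,n)\times(\overline W\cap[0,k])&\text{if }k\ge n.
\end{cases}
\]
The union of these sets is $[0,n)\times\overline W$, and the first $n$ of them cover it. If $\overline W$ is finite, so does a single $C_k$ with $k$ large. If $\overline W$ is infinite, then each $C_k$ with $k<n$ is infinite and has finite intersection with every $C_m$, $m\ne k$. Every finite cover must then use all of $C_0,\ldots,C_{n-1}$. Lemma \ref{lem:cover} now gives (i)--(iii).

The sets $\overline{C_k}$ are r.e.\ uniformly in $k$, $n$ and the index of $W$. Since
\[
\spn{k,u}\in L_F\ \leftrightarrow\ D_u\triangle F\subseteq\overline{C_k},
\]
the sets $L_F$ are uniformly r.e.\ as well. Each is infinite, because $L_{D_u}$ contains $\spn{k,u}$ for every $k$.\qed
\end{proof}

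\noindent The next theorem is the reduction shared by all the models.

\begin{thm}\label{thm:red}
For every $\Sigma^0_5$ predicate $P$ there is a recursive function $f$ such that, for all $e$, the members of $\cL_{f(e)}$ are infinite and the following hold.
\begin{enumerate}[(i)]
\item If $P(e)$, then $\TD^+(\cL_{f(e)})<\infty$.
\item If $\neg P(e)$, then for every $n$ there is a nonempty $\cB\subseteq\cL_{f(e)}$ with $\TD(L,\cB)=n$ for all $L\in\cB$.
\end{enumerate}
\end{thm}

\begin{proof}
Write $P(e)$ as $(\exists a)Q(e,a)$ with $Q$ in $\Pi^0_4$. As $\Pi^0_4$ is closed under bounded quantification, there is a recursive $g$ with
\[
(\exists a\le n)Q(e,a)\ \leftrightarrow\ (\forall b)[g(e,n,b)\in\COF].
\]
By Lemma \ref{lem:block} and the $s$-$m$-$n$ theorem, there is a recursive $f$ with
\[
\cL_{f(e)}=\bigcup_{n,b\in\N}\cB_{n,b},\qquad
\cB_{n,b}=\big\{L\oplus\{\spn{n,b}\}:L\in\cG(n,W_{g(e,n,b)})\big\}.
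\]
The members of a block $\cB_{n,b}$ agree on the odd numbers, so their teaching dimensions within the block are as in Lemma \ref{lem:block}. The single positive example $2\spn{n,b}+1$ excludes all other blocks.

\begin{description}
\item[Case (i):] $Q(e,a)$ holds for some $a$. If $n<a$, then $\TD^+(\cB_{n,b})\le n<a$. If $n\ge a$, then $W_{g(e,n,b)}$ is cofinite and $\TD^+(\cB_{n,b})\le1$. Hence $\TD^+(\cL_{f(e)})\le a+2$.
\item[Case (ii):] $Q(e,a)$ fails for all $a$. For every $n$ there is then a $b$ with $W_{g(e,n,b)}$ coinfinite, and $\cB=\cB_{n,b}$ is as required.\qed
\end{description}
\end{proof}

\begin{thm}\label{thm:td}
The set $I_{TD}$ is $\Sigma^0_5$-complete.
\end{thm}

\begin{proof}
Let $T$ range over finite sets of labelled examples. Consistency of $L^e_i$ with $T$ is the conjunction of a $\Sigma^0_1$ and a $\Pi^0_1$ condition, so it is $\Delta^0_2$. Now $T$ is a teaching set for $L^e_i$ with respect to $\cL_e$ iff
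\[
L^e_i\text{ is consistent with }T\ \wedge\ (\forall j)[L^e_j\text{ is consistent with }T\rightarrow L^e_j=L^e_i].
\]
This is a $\Pi^0_2$ predicate; call it $\theta(e,i,T)$. Then
\begin{equation}\label{eq:upper}
e\in I_{TD}\ \leftrightarrow\ (\exists d)(\forall i)(\exists T)[\,|T|\le d\wedge\theta(e,i,T)],
\end{equation}
so $I_{TD}$ is $\Sigma^0_5$.

For hardness, take $P$ and $f$ as in Theorem \ref{thm:red}. If $P(e)$ holds, then $\TD(\cL_{f(e)})\le\TD^+(\cL_{f(e)})<\infty$. Otherwise $\TD(\cL_{f(e)})\ge n$ for every $n$.\qed
\end{proof}

\section{Positive Teaching Dimension}

Forbidding negative examples calls for no further construction.

\begin{thm}\label{thm:tdplus}
The set $I_{TD^+}$ is $\Sigma^0_5$-complete.
\end{thm}

\begin{proof}
Restricting $T$ in (\ref{eq:upper}) to positive examples gives a $\Sigma^0_5$ definition. With $P$ and $f$ as in Theorem \ref{thm:red}, $P(e)$ implies $\TD^+(\cL_{f(e)})<\infty$, and $\neg P(e)$ implies $\TD^+(\cL_{f(e)})\ge\TD(\cL_{f(e)})=\infty$.\qed
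\end{proof}

\begin{rem}\label{rem:pi4}
Lemma \ref{lem:cover} also yields Theorems 13 and 17 of \cite{BGZ}, which say that the property ``every member of $\cL_e$ has a finite (positive) teaching set'' is $\Pi^0_4$-complete. The upper bound is $(\forall i)(\exists T)\theta(e,i,T)$, with $T$ positive in the second case. For hardness, use $C_k=\overline W\cap[0,k]$. The covering number is at most $1$ if $W$ is cofinite, and is $\infty$ otherwise. Given a predicate $(\forall b)[g(e,b)\in\COF]$, take the family of all $L\oplus\{b\}$ such that $L$ belongs to the family obtained in this way from $W=W_{g(e,b)}$.
\end{rem}

\section{Recursive Teaching Dimension}

Part (ii) of Theorem \ref{thm:red} makes every member of $\cB$ hard to teach. This is why the same reduction works when the family may be taught in layers.

\begin{thm}\label{thm:ure}
The set $R^+_{ure}$ is $\Sigma^0_5$-complete.
\end{thm}

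\begin{proof}
We have $e\in R^+_{ure}$ iff there are $a,d\in\N$ and $\ell\in\{1,2,\ldots\}\cup\{\infty\}$ such that the sets $A_{i,j}=L^a_{\spn{i,j}}$ satisfy the following conditions, where $i$ and $i'$ range over the numbers below $\ell$:
\begin{enumerate}[(a)]
\item $(\forall m)(\exists i,j)[L^e_m=A_{i,j}]$ and $(\forall i,j)(\exists m)[L^e_m=A_{i,j}]$;
\item $(\forall i,i',j,j')[i\ne i'\rightarrow A_{i,j}\ne A_{i',j'}]$;
\item for every $i$ there is a $t\le d$ such that for every $j$ there is a $u$ with
\[
|D_u|=t\ \wedge\ D_u\subseteq A_{i,j}\ \wedge\ (\forall i'\ge i)(\forall j')[D_u\subseteq A_{i',j'}\rightarrow A_{i',j'}=A_{i,j}].
\]
\end{enumerate}
Indeed, (a) and (b) say that the families $\{A_{i,j}:j\in\N\}$ partition $\cL_e$, and (c) supplies the numbers $d_i\le d$. Condition (a) is $\Pi^0_4$ and (b) is $\Pi^0_3$. Condition (c) is $\Pi^0_4$, because the displayed formula is $\Pi^0_2$ and the quantifier on $t$ is bounded. Hence $R^+_{ure}$ is $\Sigma^0_5$.

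For hardness, take $P$ and $f$ as in Theorem \ref{thm:red}.
\begin{description}
\item[Case (i):] $P(e)$ is true. Then $d=\TD^+(\cL_{f(e)})$ is finite. The members of $\cL_{f(e)}$ are infinite, so their smallest positive teaching sets can be padded to size exactly $d$. The one-term sequence $((\cL_{f(e)},d))$ therefore witnesses $f(e)\in R^+_{ure}$.
\item[Case (ii):] $P(e)$ is false. Let $((\cF_i,d_i))_{i<\ell}$ be any positive teaching sequence for $\cL_{f(e)}$. Given $n$, take $\cB$ from Theorem \ref{thm:red}. Let $i$ be least such that $\cF_i$ meets $\cB$, and pick $L\in\cF_i\cap\cB$. Then $\cB\subseteq\cF_{\ge i}$, so
\[
d_i\ge\TD(L,\cF_{\ge i})\ge\TD(L,\cB)=n.
\]
Thus the order is infinite, and $f(e)\notin R^+_{ure}$.\qed
\end{description}
\end{proof}

\begin{rem}
No coding of u.r.e.\ teaching sequences is spelt out in \cite{BGZ}, and the proof also covers stricter readings. If $i\mapsto d_i$ must be recursive, quantify over an index for it together with $a$, and require in (c) that it outputs $t$ on input $i$. If sequences must be infinite, fix $\ell=\infty$, and in Case (i) list the pairs $(\cB_{n,b},d)$ in the order of $\spn{n,b}$.
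\end{rem}

\noindent This completes the proofs of the three theorems. Case (ii) above used only the inequality $d_i\ge\TD(L,\cF_{\ge i})$, which holds for teaching sequences and positive teaching plans too. We record the consequence for plans.

\begin{thm}\label{thm:plan}
The set $R^+_1$ is $\Sigma^0_5$-complete.
\end{thm}

\begin{proof}
Call a finite list $M_0,\ldots,M_r$ of members of $\cL_e$ \emph{$d$-good} if each $M_t$ has a subset $S_t$ of size at most $d$ with
\[
(\forall j)\big[S_t\subseteq L^e_j\rightarrow(\exists s\le t)[L^e_j=M_s]\big].
\]
This is a $\Sigma^0_3$ property of $e$, $d$ and the indices of the listed sets. Every finite initial segment of a plan of order at most $d$ is $d$-good. Conversely, suppose that every $L^e_i$ occurs in a $d$-good list. Concatenate such lists for $i=0,1,\ldots$, and keep only the first occurrence of each set. For a retained $M_t$, every other member containing $S_t$ has appeared earlier, so we obtain a plan of order at most $d$. Hence $e\in R^+_1$ iff there is a $d$ such that every index $i$ occurs in some list of indices naming a $d$-good list. This condition is $\Sigma^0_5$.

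For hardness, take $P$ and $f$ as before. If $P(e)$ holds, any listing of $\cL_{f(e)}$ without repetitions gives a plan of order at most $\TD^+(\cL_{f(e)})<\infty$. If not, every plan has infinite order, as in Case (ii) of Theorem \ref{thm:ure}.\qed
\end{proof}

\begin{rem}
Theorem 24 of \cite{BGZ} states that $R^+_1$ is $\Sigma^0_4$-complete, which is incompatible with Theorem \ref{thm:plan}. The upper bound given there treats a condition of the form $\TD^+(L,\cF)\le n$ as $\Sigma^0_2$. That is correct for numberings without repetitions, but the coding $\cL_e$ allows repetitions, and the condition is then $\Sigma^0_3$-hard. Indeed, by Lemma \ref{lem:block}, a member $L$ of $\cG(2,W)$ satisfies $\TD^+(L,\cG(2,W))\le1$ iff $W$ is cofinite.
\end{rem}

\section{Conclusion}

One identity between covering numbers and teaching dimensions accounts for all the hardness results in Table \ref{tab:summary}. The two cases in the proof of Theorem \ref{thm:ure} also show that $\{e:\RTD(\cL_e)<\infty\}$ and $\{e:\RTD^+(\cL_e)<\infty\}$, where teaching sequences need not be effective, are $\Sigma^0_5$-hard. We do not determine the exact complexity of these two sets.

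\begin{table}
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}
\hline
Property of $\cL_e$ & Complexity & Here & In \cite{BGZ}\\
\hline\hline
finite $\TD$ & $\Sigma^0_5$-complete & Thm \ref{thm:td} & Thm 15\\
finite $\TD^+$ & $\Sigma^0_5$-complete & Thm \ref{thm:tdplus} & Thm 18\\
finite $\RTD^+$, u.r.e.\ witness & $\Sigma^0_5$-complete & Thm \ref{thm:ure} & Thms 27--29\\
finite $\RTD^+_1$ & $\Sigma^0_5$-complete & Thm \ref{thm:plan} & Thm 24 (as $\Sigma^0_4$)\\
each member has finite $\TD$ ($\TD^+$) & $\Pi^0_4$-complete & Rem.\ \ref{rem:pi4} & Thms 13, 17\\
\hline
\end{tabular}
\smallskip
\caption{Classifications obtained from Lemma \ref{lem:cover}.}\label{tab:summary}
\end{table}

\end{document}
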